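\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{A Short Proof of the Linear Age Bound for Adaptive Coding in a Two-user Broadcast Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive coding scheme of Feng and Yang, which sends $K$-symbol updates to two users over a broadcast erasure channel with perfect feedback. We assume ideal rateless coding and independent memoryless links with success probabilities $0<p_2<p_1<1$. Their main theorem says that the strong user has the same Age of Information (AoI) as under greedy transmission, while the average AoI of the weak user is $O(K)$ for fixed $p_1,p_2$. We give a short proof that uses only first moments. Looking backward from any time, the weak user's age is at most the time needed to see a fixed two-slot pattern $3K$ times. Its expectation is therefore at most $6K/(p_1(1-p_1)p_2^2)$ at every instant. We also derive the strong user's average AoI, correcting a factor of two in the lower-order term of the original statement.
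\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Age of Information} (AoI)~\cite{KYG} records how out of date a receiver is: it is the current time minus the generation time of the newest update that the receiver holds. When updates consist of many symbols and the channel erases some of them, the age depends on how the source codes.

For erasure channels, Yates \emph{et al.}~\cite{YNSZ} compare the ages achieved by rateless and fixed-length codes, and Javani \emph{et al.}~\cite{JZW} study when a source with feedback should abandon an update. With two users, the source can also exploit symbols that one user has overheard. This idea is used to approach capacity in~\cite{GT}, to serve a secondary user at no cost to a primary user in~\cite{JKW}, and to reduce the AoI of two packet streams in~\cite{CSB}.

Feng and Yang~\cite{FY} apply it to a single stream of $K$-symbol updates. Their main result~\cite[Theorem~2]{FY} is that adaptive coding gives the weak user an average AoI of $O(K)$ and costs the strong user nothing relative to a greedy scheme. Their proof, the only one we know of, applies a renewal-reward bound that needs the second moment of the cycle length. To estimate it, they split a cycle into three stages, embed a second renewal process in a Markov chain, cap its rewards, and use Wald's identity together with Hitczenko's inequality for randomly stopped sums~\cite{Hit}.

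In this paper, we prove the theorem for the same scheme and model (independent memoryless links with $0<p_2<p_1<1$, perfect feedback and ideal rateless coding) without any of these steps. Suppose that only the weak user receives in one slot and both users receive in the next. Whatever the encoder was doing, the second slot then serves both users. Any interval containing $3K$ such pairs of slots delivers to the weak user an update generated within that interval. We fix the present time and count pairs \emph{backward}, so the age is bounded by a negative binomial waiting time, and only its mean is needed.

Specifically, the bound for the weak user consists of Lemma~\ref{lem:window} and Proposition~\ref{prop:dom}. It is explicit and holds at every time. The age of the strong user is computed in Section~\ref{sec:greedy}, where we also correct a lower-order term in the formula of~\cite{FY}.

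Arguing backward in time is a classical device. It appears in Loynes' work on queues~\cite{Loynes} and in coupling from the past~\cite{PW}, which likewise looks for a stretch of input that forces an outcome from every state. For AoI, it underlies the percolation description of gossip networks in~\cite{MM}. Waiting for a pattern in disjoint blocks is also a standard argument. Our contribution is the observation that these ideas replace the cycle analysis of~\cite{FY}.

\section{System Model}\label{sec:model}

We use the model of~\cite{FY}. Slot $t=1,2,\ldots$ lasts from time $t-1$ to time $t$. For integers $a<b$, we write $(a,b]$ for the slots $a+1,\ldots,b$. At the start of slot $t$, the source generates an update $\uv_t$ of $K$ symbols and broadcasts one channel symbol. Let $v_{i,t}=1$ if user $i$ receives this symbol and $v_{i,t}=0$ otherwise. The $v_{i,t}$ are independent, with $\Pb[v_{i,t}=1]=p_i$ and $0<p_2<p_1<1$. We put $q_i:=1-p_i$. The source learns $\vv_t:=(v_{1,t},v_{2,t})$ at the end of the slot.

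A \emph{coded symbol} of an update is a linear combination of its $K$ symbols. As in~\cite{FY,YNSZ}, the rateless code is ideal: $K$ coded symbols determine the update, and fewer do not.

Decoding takes place at the ends of slots. The age $\delta_i(t)$ is $t$ minus the generation time of the newest update that user $i$ has decoded by time $t$, and $\delta_i(t)=t$ before the first decoding. The average AoI is
\begin{align*}
\Delta_i:=\limsup_{T\to\infty}\frac1T\int_0^T\Eb[\delta_i(t)]\,dt .
\end{align*}
Stamping $\uv_t$ with time $t$ instead of $t-1$ would lower both averages by exactly one.

We write $B_k(p)$ for the number of independent trials, each with success probability $p$, needed to obtain $k$ successes. Thus $\Eb[B_k(p)]=k/p$.

\section{Greedy Scheme}\label{sec:greedy}

The greedy scheme sends coded symbols of one update until user 1 has received $K$ of them, and then moves to a fresh update. Its performance is stated without proof in~\cite[Theorem~1]{FY}. Our main proof needs only part (a) below. Part (b) is included for comparison.

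\begin{Theorem}\label{thm:greedy}
In the model of Section~\ref{sec:model}, the greedy scheme satisfies
\begin{align*}
\text{(a)}\ \ \Delta_1=\frac{K}{p_1}\left(\frac32+\frac{q_1}{2K}\right),\qquad
\text{(b)}\ \ \Delta_2\ge\frac{K}{2p_1q^{K}},
\end{align*}
where $q:=p_1p_2/(1-\sqrt{q_1q_2})^2<1$.
\end{Theorem}

\begin{Proof}[Proof of (a)]
Let $N_n$ count the receptions of user 1 in $(0,n]$, and let $J_n:=N_n \bmod K$. At time $n$, the newest update of user 1 is the one generated right after reception number $N_n-J_n-K$. (If this number is not positive, the age is $n$.) Hence, for integers $1\le m\le n$,
\begin{align*}
\delta_1(n)\ge m\iff N_n-N_{n-m}\le K+J_n .
\end{align*}
Fix $m$ and let $n\to\infty$. The count $N_{n-m}$ is independent of $N_n-N_{n-m}$. It becomes uniform modulo $K$, since $\Eb[\omega^{N_{n-m}}]=(q_1+p_1\omega)^{n-m}\to0$ for every $K$th root of unity $\omega\ne1$. In the limit, $J_n$ is therefore uniform and independent of $N_n-N_{n-m}$, which gives
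\begin{align*}
\Pb[\delta_1(n)\ge m]\to\frac1K\sum_{k=K+1}^{2K}\Pb[B_k(p_1)>m].
\end{align*}
The left side is always at most $\Pb[B_{2K}(p_1)>m]$, which is summable in $m$. Summing over $m\ge1$ by dominated convergence,
\begin{align*}
\Eb[\delta_1(n)]\to\frac1K\sum_{k=K+1}^{2K}\left(\frac{k}{p_1}-1\right)=\frac{3K+1}{2p_1}-1 .
\end{align*}
Since $\int_n^{n+1}\delta_1(t)\,dt=\delta_1(n)+\frac12$, we get $\Delta_1=\frac{3K+q_1}{2p_1}$.
\end{Proof}

\textbf{Remark:} The formula printed in~\cite{FY} has $q_1/K$ in place of $q_1/(2K)$, as does~\cite[Eq.~(7)]{YNSZ}. The latter equation evaluates $\Eb[X]+\Eb[X^2]/(2\Eb[X])$ for $X=B_K(p_1)$ and loses a factor of two in doing so. The printed value is too large by $q_1/(2p_1)$. The value in (a) agrees with~\cite[Theorem~2]{JZW}.

\begin{Proof}[Proof of (b)]
We have $q<1$ because $(1-\sqrt{q_1q_2})^2-p_1p_2=(\sqrt{q_1}-\sqrt{q_2})^2>0$. Given that the source starts an update at a certain time, let $X_i$ be the number of further slots until user $i$ has $K$ receptions. The $X_i$ are independent and distributed as $B_K(p_i)$. With $z:=\sqrt{q_2/q_1}>1$, user 2 decodes this update with probability
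\begin{align*}
\Pb[X_2\le X_1]&\le\Eb[z^{X_1-X_2}]\\
&=\left(\frac{p_1p_2}{(1-q_1z)(1-q_2/z)}\right)^{K}=q^K .
\end{align*}
At most $1+N_T/K$ updates are started by an integer time $T$. The number $D$ decoded by user 2 by then thus has mean at most $(1+p_1T/K)q^K$. The decoding times cut $[0,T]$ into at most $D+1$ intervals, and $\delta_2$ integrates to at least $\ell^2/2$ over one of length $\ell$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align*}
\int_0^T\Eb[\delta_2(t)]\,dt\ge\Eb\left[\frac{T^2}{2(D+1)}\right]\ge\frac{T^2}{2(\Eb[D]+1)} .
\end{align*}
Divide by $T$ and let $T\to\infty$.
\end{Proof}

\section{Adaptive Coding Scheme}\label{sec:coding}

We now restate~\cite[Algorithm~1]{FY} as four rules. For each user $i$, the source keeps a target update $w_i$ and a counter $k_i$ of equations received about it. It also keeps a flag $c_t\in\{1,2\}$. Initially $w_1=w_2=\uv_1$, $k_1=k_2=0$ and $c_1=1$. The system is in \emph{phase 1} while the two targets are the same update, and in \emph{phase 2} otherwise. Slot $t$ proceeds as follows.

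\begin{itemize}
\item \textbf{R1 (Send).} In phase 1, send a coded symbol of the common target. In phase 2, send the information symbol $w_1(k_1+1)$, alone if $c_t=1$ and added to a coded symbol of $w_2$ if $c_t=2$.

\item \textbf{R2 (Count).} Add $v_{1,t}$ to $k_1$. Call the slot \emph{useful} if $v_{2,t}=1$ and, in addition, the system is in phase 1 or $c_t=2$. In a useful slot, replace $k_2$ by $\min\{k_2+1,K\}$.

\item \textbf{R3 (Flag).} Set $c_{t+1}=1$ if $v_{1,t}=1$, set $c_{t+1}=2$ if $\vv_t=(0,1)$, and set $c_{t+1}=c_t$ if $\vv_t=(0,0)$.

\item \textbf{R4 (Refresh).} If now $k_1=K$, set $w_1=\uv_{t+1}$ and $k_1=0$. If $k_2=K$ at that same moment, also set $w_2=\uv_{t+1}$ and $k_2=0$. In this last case the current \emph{cycle} ends and a new one begins.
\end{itemize}

The flag has no effect in phase 1. That phase ends with a reception by user 1, so phase 2 starts with flag 1, as in~\cite{FY}.

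Both users can separate the sums sent in phase 2. User 1 knows $w_2$ from phase 1. User 2 knows $w_1(k_1+1)$ whenever $c_t=2$: the flag turned to 2 when user 2 received that symbol alone, and $k_1$ has not changed since. Hence user $i$ has decoded $w_i$ once $k_i$ reaches $K$. Any other update that user 2 happens to decode can only lower its age.

\section{Analysis of the AoI at both Users}\label{sec:analysis}

By R2 and R4, user 1 decodes at every $K$th reception and is then given a fresh target. Its age is thus the same as under the greedy scheme on every sample path, and Theorem~\ref{thm:greedy}(a) applies. It remains to treat user 2.

\subsection{Analysis of a Window of Slots}

The first step involves no probability, and makes no assumption about the state of the encoder at the start of the window.

\begin{Lemma}\label{lem:window}
Let $0\le t_0<t_1<t_2<n$ be integers. Suppose that $(t_0,t_1]$ and $(t_2,n]$ each contain at least $K$ useful slots, and that user 1 has at least $K$ receptions in $(t_1,t_2]$. Then $\delta_2(t)\le n-t_0$ for $n\le t<n+1$.
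\end{Lemma}

\begin{Proof}
Some cycle ends in a slot $\tau\in(t_0,t_2]$. Otherwise $k_2$ is not reset in these slots, so it reaches $K$ by time $t_1$ and stays there. But $k_1$ reaches $K$ during $(t_1,t_2]$, and then R4 ends the cycle, a contradiction.

The next cycle has target $w_2=\uv_{\tau+1}$, generated at time $\tau\ge t_0+1$. By time $n$, this cycle has either ended or passed through the $K$ useful slots of $(t_2,n]$. In both cases $k_2$ has reached $K$, so user 2 has decoded $\uv_{\tau+1}$. Hence $\delta_2(t)\le t-\tau\le n-t_0$.
\end{Proof}

\subsection{Bound on $\Delta_2$}

Call a pair of slots $s-1,s$ \emph{good} if
\begin{align*}
\vv_{s-1}=(0,1)\quad\text{and}\quad\vv_s=(1,1).
\end{align*}
This event depends on the channel alone and has probability $\rho:=p_1q_1p_2^2$. For a good pair, R3 gives $c_s=2$. Thus, in either phase, slot $s$ is both a useful slot and a reception of user~1.

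\begin{Proposition}\label{prop:dom}
For every $t\ge0$, the age $\delta_2(t)$ is stochastically dominated by $2B_{3K}(\rho)$.
\end{Proposition}

\begin{Proof}
Extend the i.i.d. sequence $\vv_s$ to all $s\le0$, and let $n:=\lfloor t\rfloor$. Examine the pairs $\{n-1,n\},\{n-3,n-2\},\ldots$ in this order until $3K$ good ones have been found. The pairs are disjoint, so the number $B$ examined is distributed as $B_{3K}(\rho)$.

If $2B>n$, then $\delta_2(t)\le t<n+1\le2B$. Otherwise, cut $(n-2B,n]$ into three intervals with $K$ good pairs each. Lemma~\ref{lem:window} with $t_0=n-2B$ again gives $\delta_2(t)\le2B$.
\end{Proof}

Since $\Eb[2B_{3K}(\rho)]=6K/\rho$, we have proved the main theorem.

\begin{Theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $K\ge1$ and $0<p_2<p_1<1$, the adaptive coding scheme gives user 1 the same age as the greedy scheme, and
\begin{align*}
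\Delta_1&=\frac{K}{p_1}\left(\frac32+\frac{1-p_1}{2K}\right),\\
\Delta_2&\le\sup_{t\ge0}\Eb[\delta_2(t)]\le\frac{6K}{p_1(1-p_1)p_2^2}.
\end{align*}
In particular, $\Delta_2=O(K)$ for fixed $p_1$ and $p_2$.
\end{Theorem}

\textbf{Remark:} The conditions $p_2>0$ and $p_1<1$ are implicit in~\cite{FY}, and both are necessary. If $p_2=0$, user 2 receives nothing. If $p_1=1$, the flag always equals 1, so the system eventually enters phase 2 and never leaves it. User 2 then decodes each update with probability only $p_2^K$, and $\Delta_2$ grows exponentially in $K$.

\section{Numerical Results}\label{sec:num}

To show the size of the constants, we evaluate the formulas at $p_1=0.7$ and $p_2=0.4$, one of the settings simulated in~\cite{FY}. Both schemes have $\Delta_1\approx2.14K+0.21$. The greedy scheme has $\Delta_2\ge0.71K(1.18)^K$, whereas the adaptive scheme has $\Delta_2\le179K$. The last constant is generous because good pairs account for only some of the useful slots. The refinement below lowers the bound to $35.6K+5$.

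\section{Discussion and Extension}\label{sec:disc}

We have shown that the linear age bound follows from one deterministic lemma and the mean of one waiting time. Proposition~\ref{prop:dom} also bounds the tail and every moment of $\delta_2(t)$, uniformly in $t$. Its proof applies unchanged to links that are correlated with each other, provided that the $\vv_t$ are i.i.d. and $\rho:=\Pb[\vv_t=(0,1)]\,\Pb[\vv_t=(1,1)]$ is positive.

Finally, a more careful backward count improves the constant. This is not needed for Theorem~\ref{thm:main}.

\begin{Proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main}, for every $t\ge0$,
\begin{align*}
\Eb[\delta_2(t)]\le\frac{K}{p_1}+2K\,\frac{1-q_1q_2}{q_1p_2^2}+\frac{2}{p_2}.
\end{align*}
\end{Proposition}

\begin{Proof}
Read the extended sequence $\vv_s$ backward from slot $n=\lfloor t\rfloor$ in three stages. In the first stage, group the slots into blocks, closing a block whenever a slot with $v_{2,s}=1$ is read. The blocks are i.i.d. with mean length $1/p_2$. Call a block \emph{silent} if, in forward order, it consists of $(0,1)$ followed by zero or more copies of $(0,0)$. This has probability $\theta:=q_1p_2/(1-q_1q_2)$. Skip the first block, and stop at the $K$th silent block read after it. By Wald's identity, the stage has mean length $(1+K/\theta)/p_2$.

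The second stage stops at its $K$th reception of user 1, and has mean length $K/p_1$. The third stage repeats the first. Each stage starts on unread slots, which are still i.i.d., so the mean of the total length $L$ is the claimed bound.

If $L>n$, then $\delta_2(t)\le t<L$. Otherwise, each counted silent block leaves the flag at 2 by R3. The next slot in forward time lies in the same stage and has $v_{2,s}=1$, so it is useful. Lemma~\ref{lem:window} then gives $\delta_2(t)\le L$.
\end{Proof}

This count spends $(1-q_1q_2)/(q_1p_2^2)$ slots on average per equation of user 2. The corresponding first-moment estimate in~\cite[Lemma~4]{FY} is larger by the factor $(1-q_1q_2)/p_1$.

\end{document}
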